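\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\ii{\mathrm{i}}
\newcommand\Real{\operatorname{Re}}
\newcommand\Imag{\operatorname{Im}}
\newcommand\rank{\operatorname{rank}}
\newcommand\im{\operatorname{im}}
\newcommand\floor[1]{\lfloor #1\rfloor}
\newcommand\ceil[1]{\lceil #1\rceil}
\newcommand\RES{\mathrm{RESCAL}}
\newcommand\CX{\mathrm{ComplEx}}
\newcommand\HO{\mathrm{HolE}}

\title{On the Size of Universal Bilinear Models\\ for Multi-Relational Link Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a bilinear embedding model must be in order to be \emph{universal}, i.e., to express every ranking of the pairs of $N$ entities in each of $K$ relations. Wang, Gemulla, and Li placed this size between about $N/32$ and $N$ for RESCAL, and bounded it by $KN$ for ComplEx and by $2KN+1$ for HolE. We show that it is exactly $N$ for RESCAL. For ComplEx it is $(1+o(1))\,KN^2/(2(N+K))$ when $N$ and $K$ grow at arbitrary relative rates, and for HolE it is asymptotically twice as large. For rankings without ties, these formulas hold for bounded $K$ as well. With ties they can fail: for a single relation, the exact sizes are $\floor{(3N+2)/4}$ for ComplEx and $\floor{3N/2}$ for HolE. Finally, we obtain asymptotically optimal sizes at which ComplEx and HolE subsume RESCAL.
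\end{abstract}

\section{Introduction}

In multi-relational link prediction, we are given some of the facts of a knowledge base with $N$ entities and $K$ relations, and we have to rank candidate facts by their plausibility. Bilinear models do so by assigning a vector of length $r$ to each entity and a bilinear form to each relation. RESCAL~\cite{rescal} allows arbitrary forms. HolE~\cite{hole} and ComplEx~\cite{complex} restrict the forms so that each has only $O(r)$ parameters.

Wang, Gemulla, and Li~\cite{wgl} asked for which sizes $r$ these models are universal. They proved that RESCAL is universal at size $N$ but not at size $\floor{N/32-1}$, and that ComplEx and HolE are universal at sizes $KN$ and $2KN+1$. This leaves a factor of about $32$ for RESCAL and a factor of order $K$ for the other two models.

In this paper, we improve both the upper and the lower bounds. The answer for ComplEx and HolE is governed by
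\[
  \Phi=\Phi(N,K)=\frac{KN^2}{N+K}.
\]
A ComplEx model of size $\Phi/2$ and a HolE model of size $\Phi$ both have one real parameter per triple. We show that almost all rankings need essentially this many parameters, even though a ranking does not prescribe the values of the scores. Conversely, when $N$ and $K$ are large, essentially this many parameters suffice to produce \emph{every} tensor of scores exactly. For a single relation we determine the universal sizes exactly, and we find that ties raise them by a factor of asymptotically $3/2$. Tab.~\ref{tab:summary} lists the results.

One case remains open at the level of leading constants. For fixed $K\ge2$ and rankings with ties, we locate the universal size of ComplEx only between $(K/2-o(1))N$ and $(K/2+1/4+o(1))N$, and that of HolE between twice these values.

\begin{table}[ht]
\centering\small
\caption{Smallest universal size. The last column holds uniformly in $K\ge1$.}
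\label{tab:summary}
\medskip
\begin{tabular}{lcccc}
\toprule
 & Bounds of~\cite{wgl} & \multicolumn{2}{c}{All rankings} & Tie-free rankings\\
\cmidrule(lr){3-4}
Model & & $K=1$ & $\min\{N,K\}\to\infty$ & $N\to\infty$\\
\midrule
RESCAL & $>\floor{N/32-1}$, $\le N$ & $N$ & $N$ (for all $N,K$) & $(1-o(1))N$\\
ComplEx & $\le KN$ & $\floor{(3N+2)/4}$ & $(1+o(1))\Phi/2$ & $(1+o(1))\Phi/2$\\
HolE & $\le 2KN+1$ & $\floor{3N/2}$ & $(1+o(1))\Phi$ & $(1+o(1))\Phi$\\
\bottomrule
\end{tabular}
\end{table}

\section{Multi-Relational Link Prediction}

Throughout, $N\ge2$ and $K\ge1$. We write $\ii$ for the imaginary unit, $A^*$ for the conjugate transpose, and $e_j$ for the standard basis vectors. For real column vectors $x,y$, we use the abbreviations
\[
  x^2=xx^T,\qquad x\wedge y=xy^T-yx^T,\qquad
  x\odot y=xy^T+yx^T=\tfrac12(x+y)^2-\tfrac12(x-y)^2 .
\]

\subsection{Preliminaries}

We use the definitions of~\cite{wgl}. A model produces a \emph{scoring tensor} with slices $S_1,\dots,S_K\in\R^{N\times N}$, where $[S_k]_{ij}$ is the score of the entity pair $(i,j)$ in relation $k$. The associated \emph{ranking tensor}, or \emph{ranking} for short, replaces each score by its dense rank within its slice. It thus records, for any two entries of one slice, whether the first is smaller than, equal to, or larger than the second. We call a ranking \emph{tie-free} if no two entries of a slice are equal. There are $((N^2)!)^K$ tie-free rankings.

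Let $M^t_r$ be the class of models of type $t$ and size $r$. It is \emph{universal} if every ranking is produced by one of its members. Denote by $u_t=u_t(N,K)$ the smallest $r$ for which $M^t_r$ is universal, and by $u^\circ_t\le u_t$ the smallest $r$ for which $M_r^t$ produces every tie-free ranking. Entities and relations can be deleted from a model without changing its size. When proving upper bounds, we may therefore increase $N$ and $K$.

The \emph{common kernel} of a real square matrix $S$ is $\ker S\cap\ker S^T$. If $S=P+W$ with $P$ symmetric and $W$ skew-symmetric, it equals $\ker P\cap\ker W$. If it has codimension $d$, then $S=XS'X^T$, where the $d$ columns of $X$ are an orthonormal basis of its orthogonal complement and $S'=X^TSX$ has trivial common kernel.

\subsection{Bilinear Models}

\paragraph{RESCAL~\cite{rescal}.} A model of size $r$ has slices $S_k=AR_kA^T$ with $A\in\R^{N\times r}$ and arbitrary $R_k\in\R^{r\times r}$. The choice $A=I$ shows that size $N$ produces every scoring tensor~\cite[Th.~5]{wgl}.

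\paragraph{ComplEx~\cite{complex}.} A model of size $r$ has slices $S_k=\Real(AD_kA^*)$ with $A\in\C^{N\times r}$ and complex diagonal matrices $D_k$, whose diagonal entries we call \emph{weights}.\footnote{The object embedding is conjugated, as in~\cite{complex} and in the proof of~\cite[Th.~7]{wgl}.} If $A$ has columns $c_1,\dots,c_r$, then the slices can be chosen freely and independently in the real vector space
\[
  L(c_1,\dots,c_r)=\Bigl\{\,\sum_{t=1}^r\Real(w_tc_tc_t^*) : w\in\C^r\Bigr\}.
\]
For $c=x+\ii y$ and $w=\alpha+\ii\beta$, we have
\begin{equation}\label{eq:term}
  \Real(wcc^*)=\alpha(x^2+y^2)+\beta\,x\wedge y
  =\begin{pmatrix}x&y\end{pmatrix}
   \begin{pmatrix}\alpha&\beta\\-\beta&\alpha\end{pmatrix}
   \begin{pmatrix}x&y\end{pmatrix}^T .
\end{equation}
We call such a matrix a \emph{full term}, and a matrix $\pm x^2$ a \emph{half term}. The vectors may be zero or linearly dependent. A half term is also a full term, and so is the sum of two half terms of equal sign. By Eq.~\eqref{eq:term}, each slice of a ComplEx model of size $r$ has the form $XRX^T$ with a real normal matrix $R$ of order $2r$.

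\paragraph{HolE~\cite{hole}.} A model of size $r$ has slices $S_k=AR_kA^T$ with $A\in\R^{N\times r}$ and arbitrary real circulant matrices $R_k$; see~\cite[proof of Th.~3]{wgl}. Circulant matrices are normal. In the real Fourier basis, they are exactly the block-diagonal matrices with $\floor{(r-1)/2}$ blocks as in Eq.~\eqref{eq:term} and one ($r$ odd) or two ($r$ even) scalar blocks. A slice is thus a sum of $\floor{(r-1)/2}$ full terms and one or two half terms, where the relations share the vectors and choose the coefficients freely. In particular, HolE of size $2r+1$ produces every scoring tensor that ComplEx of size $r$ produces, as shown by Hayashi and Shimbo~\cite{hs}.

\section{Universality and Expressiveness}

Our main result is the following. The constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{th:main}
Let $N\ge2$, $K\ge1$, $\mu=\min\{N,K\}$, and $\delta=2/\ln N$.
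\begin{enumerate}
\item[(a)] $u_\RES=N$ and $u^\circ_\RES>(1-\delta)N$.
\item[(b)] We have
\begin{align*}
 (1-\delta)\,\Phi/2&<u^\circ_\CX\le u_\CX\le\bigl(1+O(\mu^{-1/2})\bigr)\,\Phi/2,\\
 (1-\delta)\,\Phi&<u^\circ_\HO\le u_\HO\le\bigl(1+O(\mu^{-1/2})\bigr)\,\Phi.
\end{align*}
\item[(c)] $u_\CX\le\ceil{3N/4}+(K-1)\ceil{N/2}$ and $u^\circ_\CX\le K\ceil{N/2}+1$.
\item[(d)] If $K=1$, then $u_\CX=\floor{(3N+2)/4}$ and $u_\HO=\floor{3N/2}$.
\end{enumerate}
At the sizes given as upper bounds for $u_t$, the models produce every real scoring tensor.
\end{theorem}

The lower bounds are proved in Ths.~\ref{th:ties} and~\ref{th:count}, and the upper bounds in Ths.~\ref{th:one}--\ref{th:many}. As an illustration, take the dimensions of the WN18 dataset, $N=40{,}943$ and $K=18$. Then $KN=736{,}974$, whereas (b) and (c) give $298{,}000<u_\CX\le378{,}732$. For $K\gg N$, the improvement over $KN$ is by an unbounded factor, since $\Phi<N^2$.

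\begin{corollary}
As $N\to\infty$, uniformly in $K\ge1$,
\[
 u^\circ_\CX=(1+o(1))\frac\Phi2,\qquad u^\circ_\HO=(1+o(1))\Phi,\qquad
 u_\CX\le(1+o(1))\frac\Phi2+\frac N4 .
\]
\end{corollary}
\begin{proof}
The lower bounds are in (b), and so are the upper bounds if $K\ge\sqrt N$. If $K<\sqrt N$, then $KN=(1+K/N)\Phi=(1+o(1))\Phi$, and we use (c) together with $u^\circ_\HO\le2u^\circ_\CX+1$.
\end{proof}

\subsection{Lower Bounds}

We first give an explicit hard ranking with two distinct ranks, and then a counting argument for tie-free rankings.

\begin{theorem}\label{th:ties}
For all $N$ and $K$, we have $u_\RES\ge N$, $u_\HO\ge\floor{3N/2}$, and $u_\CX\ge\floor{(3N+2)/4}$.
\end{theorem}
\begin{proof}
Set $m=\ceil{N/2}<N$. Let $B$ be the Boolean matrix whose $i$-th row is $e_i^T$ for $i\le m$ and $e_{i-m}^T$ for $i>m$. Every matrix with the same ranking as $B$ has the form $S=\alpha J+\beta B$, where $J$ is the all-ones matrix and $\beta>0$. Since $S$ has $m$ distinct rows, $\rank S\le m$.

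Suppose that $Sv=S^Tv=0$. The last column of $B$ is zero, so the last coordinate of $S^Tv$ gives $\alpha\sum_iv_i=0$. Hence $Bv=B^Tv=0$. The first equation gives $v_j=0$ for $j\le m$, and the second gives $v_j+v_{j+m}=0$ for $j\le N-m$. Thus $v=0$. It follows that $\rank X=N$ in every factorization $S=XRX^T$, because $\ker X^T$ lies in the common kernel. This proves the bound for RESCAL.

Now let $R$ be normal of rank $d$. Its kernel is the orthogonal complement of its image, so we can rewrite the factorization as $S=X'R'X'^T$ with $R'$ invertible of order $d$. Again $\rank X'=N$. Sylvester's rank inequality, applied to $X'R'$ and $X'^T$, gives $\rank S\ge2N-d$. Therefore $d\ge2N-m=\floor{3N/2}$. We have $d\le r$ for HolE and $d\le2r$ for ComplEx, and $\ceil{\floor{3N/2}/2}=\floor{(3N+2)/4}$.
\end{proof}

\begin{theorem}\label{th:count}
Let $\delta=2/\ln N$. Each of the following classes produces at most a fraction $(6/e^2)^{KN^2}<1$ of the tie-free rankings: $M^\RES_r$ with $r\le(1-\delta)N$, $M^\CX_r$ with $r\le(1-\delta)\Phi/2$, and $M^\HO_r$ with $r\le(1-\delta)\Phi$.
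\end{theorem}

The proof counts sign patterns, following~\cite{afr,bl}. We use Warren's theorem~\cite{warren}: if $M\ge p\ge1$, then $M$ real polynomials of degree at most $d$ in $p$ variables take at most $(4edM/p)^p$ sign vectors in $\{-1,1\}^M$.

\begin{proof}
Set $D=KN^2$. We first describe each class by scores that are polynomials of degree at most $3$ in $p\le(1-\delta)D$ real parameters. For ComplEx we take $p=2r(N+K)$, and for HolE $p=r(N+K)$. For RESCAL, note that small perturbations do not change a tie-free ranking. We may thus assume that the top $r\times r$ block $A_0$ of $A$ is invertible. Replacing $A$ by $AA_0^{-1}$ and $R_k$ by $A_0R_kA_0^T$ turns this block into the identity, which leaves $p=r(N-r)+Kr^2\le KNr$ parameters.

A tie-free ranking is determined by the signs of $M=K\binom{N^2}2$ score differences, where $p\le D\le M\le DN^2/2$. By Warren's theorem, the class produces at most
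\[
  N^{2p}\,(6eD/p)^p\le N^{2p}(6e)^D\le N^{2D}e^{-4D}(6e)^D
\]
of them. The first inequality holds because $p\ln(6eD/p)$ is increasing for $p\le D$. The total number of tie-free rankings is $((N^2)!)^K\ge N^{2D}e^{-D}$, and the claim follows by division.
\end{proof}

\subsection{One Relation}

We show next that Th.~\ref{th:ties} is tight for $K=1$.

\begin{theorem}\label{th:one}
Every real $N\times N$ matrix is the scoring matrix of a ComplEx model of size $\floor{(3N+2)/4}$ and of a HolE model of size $\floor{3N/2}$.
\end{theorem}

The proof (given below) removes terms one at a time, in the manner of Wedderburn's rank reduction. To get the rounding right, we keep track of signs. A \emph{decomposition} of a matrix is an expression of it as a sum of full terms and half terms. Its \emph{cost} is twice the number of full terms plus the number of half terms. Its \emph{parity} is the parity of the number of half terms with a minus sign. A matrix is \emph{$w$-flexible} if it has decompositions of cost exactly $w$ of both parities.

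We use three facts without further mention. A matrix with a decomposition of cost less than $w$ is $w$-flexible, since we can add half terms $\pm0^2$. Adding a matrix with a decomposition of cost $w'$ to a $w$-flexible matrix gives a $(w+w')$-flexible matrix. If $S$ is $w$-flexible, then so is $XSX^T$.

\begin{lemma}\label{lem:gadget}
For all real vectors $x,g,f$ and all $\alpha\in\R$, the matrix $x\odot g+\alpha f^2+x\wedge f$ is $4$-flexible.
\end{lemma}
\begin{proof}
Set $y=(x+g)/\sqrt2$ and $z=(x-g)/\sqrt2$, and pick $\beta>\max\{0,\alpha\}$. The matrix equals
\[
 \bigl[y^2+\beta f^2+\tfrac1{\sqrt2}\,y\wedge f\bigr]
 +\bigl[-z^2-(\beta-\alpha)f^2+\tfrac1{\sqrt2}\,z\wedge f\bigr].
\]
Each bracket is a full term, as we see by rescaling $f$, so this decomposition is even. The matrix also equals $[\alpha(x^2+f^2)+x\wedge f]+x\odot(g-\alpha x/2)$. This is a full term plus two half terms of opposite signs, which is odd.
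\end{proof}

\begin{lemma}\label{lem:flex}
For $d\ge2$, every real $d\times d$ matrix is $\floor{3d/2}$-flexible.
\end{lemma}
\begin{proof}
Write $S=P+W$ with $P$ symmetric and $W$ skew-symmetric. We use induction on $d$.

For $d=2$, choose a basis $x,y$ such that $P$ is one of $0$, $\pm(x^2+y^2)$, $\pm x^2$, and $x^2-y^2$. The matrix $W$ is a multiple of $x\wedge y$. In the first two cases, $S$ is a full term. In the other two, decompositions of cost $3$ and of both parities are
\begin{align*}
 \pm x^2+W&=[W]\pm x^2=[\pm(x^2+y^2)+W]\mp y^2,\\
 x^2-y^2+W&=[x^2+y^2+W]-2y^2=[-(x^2+y^2)+W]+2x^2 .
\end{align*}
Now let $d\ge3$, $Z=\ker W$, and $\nu=\dim Z$.

\emph{Case 1: some nonzero $u\in Z$ satisfies $Pu=0$ or $u^TPu\ne0$.} Subtract from $S$ the half term $0^2$ or $(Pu)^2/(u^TPu)$, respectively. The remainder has $u$ in its common kernel, so it is $\floor{3(d-1)/2}$-flexible by induction. This suffices because $\floor{3(d-1)/2}+1\le\floor{3d/2}$.

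In the remaining cases, $P$ is injective on $Z$ and $u^TPu=0$ for all $u\in Z$. By polarization, $PZ\subseteq Z^\perp=\im W$. In particular, $\nu\le d/2$.

\emph{Case 2: $d=3$.} Since $W$ has even rank, $\nu=1$. Let $u$ span $Z$ and set $x=Pu$. This is a nonzero vector in $\im W$, so $W=x\wedge f$ for some $f\in\im W$ independent of $x$. The plane $x^\perp$ contains $u$. On this plane, $u$ lies in the kernel of the form $P$, and $f$ is a nonzero linear form that vanishes at $u$. Hence $P-\alpha f^2$ vanishes as a form on $x^\perp$ for some $\alpha$. Thus $P-\alpha f^2=x\odot g$ for some $g$, and Lemma~\ref{lem:gadget} applies.

\emph{Case 3: $d\ge4$, and some $v$ satisfies $Pv\in\im W$ and $\alpha:=v^TPv\ne0$.} Choose $u$ with $Wu=Pv$, and set $x=Pv$ and $y=Wv$. Then
\[
  x^Tv=\alpha,\qquad x^Tu=0,\qquad y^Tv=0,\qquad y^Tu=-\alpha,
\]
so $u$ and $v$ are independent. For $\gamma>0$, subtract from $S$ the full term $(x^2+\gamma y^2-x\wedge y)/\alpha$. The symmetric and skew-symmetric parts $P',W'$ of the remainder satisfy
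\[
  W'u=W'v=P'v=0,\qquad u^TP'u=u^TPu-\gamma\alpha .
\]
Choose $\gamma$ such that $u^TP'u\neq0$, and subtract the half term $(P'u)^2/(u^TP'u)$ as well. Now both $u$ and $v$ lie in the common kernel. The remainder is $\floor{3(d-2)/2}$-flexible by induction, and the removed terms have cost $3$.

\emph{Case 4: $d\ge4$, and $v^TPv=0$ whenever $Pv\in\im W$.} The condition $Pv\in\im W$ is equivalent to $v\in(PZ)^\perp$. Let $x_1,\dots,x_\nu$ be a basis of $PZ$. Since the form $P$ vanishes on $(PZ)^\perp$, we have $P=\sum_{j=1}^\nu x_j\odot g_j$ for suitable vectors $g_j$. Recall that a skew-symmetric matrix of rank $2s$ is a sum of $s$ matrices $x\wedge f$, and that the first $x$ can be any prescribed nonzero vector of its image.

If $\nu=0$, then $S=W$ has a decomposition of cost $d<\floor{3d/2}$. Otherwise, write $W=x_1\wedge f+W'$, where $W'$ is a sum of $(d-\nu-2)/2$ full terms. By Lemma~\ref{lem:gadget}, $x_1\odot g_1+x_1\wedge f$ is $4$-flexible. Every other $x_j\odot g_j$ is a sum of two half terms. The total cost is
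\[
  4+2(\nu-1)+(d-\nu-2)=d+\nu\le\floor{3d/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof (of Th.~\ref{th:one})]
Take a decomposition of cost $w=\floor{3N/2}$, and merge pairs of half terms of equal sign into full terms. If $w$ is odd, exactly one half term remains. This gives a HolE model of size $w$ and a ComplEx model of size $(w+1)/2$. If $w$ is even, an even decomposition leaves no half term and gives a ComplEx model of size $w/2$. An odd decomposition leaves two half terms and gives a HolE model of size $w$.
\end{proof}

\subsection{Few Relations}

Applying Th.~\ref{th:one} to each slice gives size about $3KN/4$. We can do better by reusing the columns of the first relation.

\begin{lemma}\label{lem:extend}
Suppose that $S_1\in L(c_1,\dots,c_s)$ and that the real and imaginary parts of $c_1,\dots,c_s$ span $\R^N$. Then, for arbitrary $S_2,\dots,S_K$, some ComplEx model of size $s+(K-1)\ceil{N/2}$ has slices $S_1,\dots,S_K$.
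\end{lemma}
\begin{proof}
The matrix $Q=\sum_t\Real(c_tc_t^*)$ is positive definite and lies in $L(c_1,\dots,c_s)$. Fix $k\ge2$. For large $\lambda$, the symmetric part of $S_k+\lambda Q$ is positive definite. A congruence turns this part into $I$. A further orthogonal congruence makes the skew-symmetric part block-diagonal, with $\floor{N/2}$ blocks of order $2$ and one zero block of order $1$ if $N$ is odd. By Eq.~\eqref{eq:term}, $S_k+\lambda Q$ is a sum of $\ceil{N/2}$ full terms. After adding their columns to the model, we can produce $S_k=(S_k+\lambda Q)-\lambda Q$.
\end{proof}

\begin{theorem}\label{th:few}
ComplEx of size $\ceil{3N/4}+(K-1)\ceil{N/2}$ produces every scoring tensor.
\end{theorem}
\begin{proof}
Write $S_1=XS'X^T$, where $X$ has $d$ independent columns and $S'$ has trivial common kernel. The matrix $S'$ is a sum of $\floor{(3d+2)/4}$ full terms, by Th.~\ref{th:one} if $d\ge2$ and trivially if $d\le1$. The real vectors in these terms span $\R^d$, since a vector orthogonal to all of them lies in the common kernel. Multiply them by $X$, and add $\ceil{(N-d)/2}$ columns of weight zero so that $\R^N$ is spanned. The number $s$ of columns is at most $(3N+2)/4$ if $d=N$, and at most $(3d+2)/4+(N-d+1)/2\le(3N+3)/4$ if $d<N$. Hence $s\le\ceil{3N/4}$, and Lemma~\ref{lem:extend} applies.
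\end{proof}

Without ties, we may perturb the scores, and the extra $N/4$ columns are not needed.

\begin{theorem}\label{th:tiefree}
ComplEx of size $K\ceil{N/2}+1$ produces every tie-free ranking.
\end{theorem}

The proof moves eigenvalues by a rank-one update, as in pole placement in control theory.

\begin{lemma}\label{lem:generic}
Let $P$ be symmetric and $W$ be skew-symmetric and invertible, both real of order $2n$. Suppose that $\chi(z)=\det(P-zW)$ has $2n$ distinct roots. Then $P+W+y^2$ is a sum of $n$ full terms for some $y\in\R^{2n}$.
\end{lemma}
\begin{proof}
The polynomial $\chi$ is real and even. Its roots are therefore closed under conjugation and negation, and they are nonzero because they are simple. Choose a basis of $\C^{2n}$ consisting of vectors $v_\lambda$, one per root, with $Pv_\lambda=\lambda Wv_\lambda$ and $v_{\bar\lambda}=\overline{v_\lambda}$. For any two roots,
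\[
  v_{\lambda'}^TPv_\lambda=\lambda\,v_{\lambda'}^TWv_\lambda=-\lambda'\,v_{\lambda'}^TWv_\lambda .
\]
Thus both forms vanish on $(v_{\lambda'},v_\lambda)$ unless $\lambda'=-\lambda$.

If $\lambda$ is purely imaginary, then the plane spanned by $\Real v_\lambda$ and $\Imag v_\lambda$ is orthogonal, for both forms, to all $v_{\lambda'}$ with $\lambda'\ne\pm\lambda$. Moreover, $v_\lambda^TPv_\lambda=0$ says that $P$ is a multiple of the identity in this basis of the plane. Hence $P+W$ is congruent to a direct sum of one block as in Eq.~\eqref{eq:term} per imaginary pair of roots, and one block without imaginary roots. This proves the lemma, with $y=0$, if all roots are imaginary. It also reduces the general case to the case in which no root is imaginary, which we now assume.

Set $\kappa_\lambda=v_{-\lambda}^TWv_\lambda$, which is nonzero because $W$ is invertible. By applying both sides to the basis vectors $Wv_\lambda$, we see that
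\[
  (P-zW)^{-1}=\sum_\lambda\frac{v_\lambda v_{-\lambda}^T}{\kappa_\lambda(\lambda-z)} .
\]
Writing $y_\lambda=y^Tv_\lambda$, the matrix determinant lemma gives
\begin{equation}\label{eq:update}
  \frac{\det(P+y^2-zW)}{\chi(z)}=1+\sum_\lambda\frac{y_\lambda y_{-\lambda}}{\kappa_\lambda(\lambda-z)} .
\end{equation}
We match this with the partial fraction expansion
\begin{equation}\label{eq:target}
  \frac{\det W\cdot\prod_{j=1}^n(z^2+j^2)}{\chi(z)}=1+\sum_\lambda\frac{\rho_\lambda}{\lambda-z}.
\end{equation}
The function in Eq.~\eqref{eq:target} is real and even, so $\rho_{\bar\lambda}=\overline{\rho_\lambda}$ and $\rho_{-\lambda}=-\rho_\lambda$. The numbers $\kappa_\lambda$ satisfy the same two identities. For every root with $\Real\lambda>0$, prescribe $y_\lambda=1$ and $y_{-\lambda}=\rho_\lambda\kappa_\lambda$. These values satisfy $y_{\bar\lambda}=\overline{y_\lambda}$, so they define a real vector $y$, and they make Eqs.~\eqref{eq:update} and~\eqref{eq:target} agree. The roots of $\det(P+y^2-zW)$ are then $\pm\ii,\dots,\pm n\ii$. They are distinct and imaginary, which is the case already settled.
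\end{proof}

\begin{proof}[Proof (of Th.~\ref{th:tiefree})]
After adding an entity if necessary, let $N=2n$. Pick scores with the desired ranking. Perturb $S_1=P+W$ slightly so that $S_1$ is invertible and the assumptions of Lemma~\ref{lem:generic} hold. This is possible because these conditions ask for certain polynomials in the entries to be nonzero, and they hold for the block-diagonal matrix with blocks $\bigl(\begin{smallmatrix}j&1\\-1&j\end{smallmatrix}\bigr)$, $j=1,\dots,n$. Now $S_1=(S_1+y^2)-y^2$ is a sum of $n+1$ full terms. Their vectors span $\R^N$ since $S_1$ is invertible. Lemma~\ref{lem:extend} gives a model of size $Kn+1$.
\end{proof}

\subsection{Many Relations}

The constructions so far spend about $N/2$ columns on each relation. This is wasteful once $K$ is comparable to $N$, because the weights then make up a substantial part of the parameters.

\begin{theorem}\label{th:many}
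Let $\mu=\min\{N,K\}$. ComplEx of size $(1+O(\mu^{-1/2}))\Phi/2$ and HolE of size $(1+O(\mu^{-1/2}))\Phi$ produce every scoring tensor.
\end{theorem}

We follow the strategy that Buczy\'nski and Micha{\l}ek~\cite{bm} used for ordinary tensor rank. It consists of finding parameters at which all scores are zero but the derivative of the scores is surjective, and of obtaining them as a Kronecker product of two smaller configurations. For ComplEx, both factors have to respect the fact that subjects and objects share their embeddings. We construct them in the next two lemmas. For $c\in\C^n$ and $\omega\in\C$, let
\[
  E(c,\omega)=\{\,\Real(\omega(xc^*+cx^*)) : x\in\C^n\,\}
\]
be the real vector space of first-order changes of $\Real(\omega cc^*)$ under changes of $c$.

\begin{lemma}\label{lem:tangent}
For integers $n,G\ge1$, set
\[
  h=\Bigl\lfloor\frac{n(n+1)}{2(n+G)}\Bigr\rfloor,\qquad m=\frac{n(n+1)}2-nh,
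\]
so that $2h\le n$ and $Gh\le m$. Let $\omega_t=e^{\ii\theta_t}$ with $0<\theta_1<\dots<\theta_h<\pi/2$. There are vectors $c_1,\dots,c_m\in\C^n$, the first $Gh$ of which we also denote by $c_{g,t}$ $(1\le g\le G$, $1\le t\le h)$, such that for every $g$ and every $\eta\in\{1,\ii\}$,
\begin{equation}\label{eq:span}
  L(c_1,\dots,c_m)+\sum_{t=1}^hE(c_{g,t},\eta\omega_t)=\R^{n\times n}.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $g$ and $\eta$, Eq.~\eqref{eq:span} says that a certain matrix has a nonzero minor of order $n^2$. The entries of this matrix are polynomials in the real and imaginary parts of the $c_j$. Since a product of nonzero polynomials is nonzero, it suffices to satisfy Eq.~\eqref{eq:span} for each pair $(g,\eta)$ separately.

Fix such a pair and set $\zeta_t=\eta\omega_t$. Then $\zeta_s\zeta_t\notin\R$ for all $s,t$, and $\bar\zeta_s\zeta_t\notin\R$ for $s\ne t$. Take $c_{g,t}=b_t:=e_{2t-1}+\ii e_{2t}$. As the other vectors take, for each $j>2h$,
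\[
  e_j\qquad\text{and}\qquad e_l+(1+\ii)e_j\quad\text{for all $l\in\{1,3,\dots,2h-1\}$ and all $l$ with $2h<l<j$}.
\]
Their number is $(n-2h)(1+h)+\binom{n-2h}2=(n-2h)(n+1)/2=m-h$, as required. Let $U$ be the left-hand side of Eq.~\eqref{eq:span}. Partition the leading $2h\times2h$ submatrix into $2\times2$ blocks.

\emph{Diagonal blocks.} The matrices $\Real(wb_tb_t^*)$ give the multiples of the identity and the skew-symmetric matrices in block $(t,t)$. The choice $x=\overline{zb_t}$ in $E(b_t,\zeta_t)$ gives $2\Real(\zeta_t)\Real(zb_tb_t^T)$. Since $\Real\zeta_t\ne0$, these are all traceless symmetric matrices in this block as $z$ ranges over $\C$.

\emph{Off-diagonal blocks.} Let $s\ne t$. Every real matrix supported on block $(s,t)$ has the form $\Real(\alpha b_sb_t^*)+\Real(\beta b_sb_t^T)$ with $\alpha,\beta\in\C$. Adding the elements of $E(b_t,\zeta_t)$ and $E(b_s,\zeta_s)$ for $x=zb_s$ and $x=\overline{z'}b_t$, respectively, gives
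\[
  \Real\bigl((\zeta_tz+\zeta_sz')\,b_sb_t^*\bigr)+\Real\bigl((\zeta_t\bar z+\zeta_s\overline{z'})\,b_tb_s^*\bigr).
\]
The two coefficients can be prescribed independently because $\zeta_t\bar\zeta_s-\bar\zeta_t\zeta_s\ne0$. The choices $x=\overline{zb_s}$ and $x=\overline{z'b_t}$ give
\[
  \Real\bigl((\bar\zeta_tz+\zeta_sz')\,b_sb_t^T\bigr)+\Real\bigl((\zeta_tz+\bar\zeta_sz')\,b_tb_s^T\bigr).
\]
These two coefficients can be prescribed independently because $\bar\zeta_s\bar\zeta_t-\zeta_s\zeta_t\ne0$. Hence $U$ contains every matrix supported on the leading $2h\times2h$ submatrix.

\emph{Remaining entries.} Using the vectors $e_j$, we now have all diagonal matrices in $U$. For $c=e_l+(1+\ii)e_j$, the off-diagonal entries of $\Real(wcc^*)$ are $\Real((1-\ii)w)$ at $(l,j)$ and $\Real((1+\ii)w)$ at $(j,l)$. They can be prescribed independently, so $U$ contains both matrix units. This leaves the positions $(j,2t)$ and $(2t,j)$ with $j>2h$ and $t\le h$. The choice $x=ze_j$ in $E(b_t,\zeta_t)$ has entries $\Imag(\zeta_tz)$ and $\Imag(\bar\zeta_tz)$ there, and its other nonzero entries are at positions already covered. The two values can be prescribed independently because $\zeta_t^2\notin\R$.
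\end{proof}

The second factor plays the role of a complete set of mutually unbiased bases. We need only a spanning property, which is available in every dimension.

\begin{lemma}\label{lem:bases}
For every $q\ge1$, there are orthonormal bases $B_0,\dots,B_q$ of $\C^q$ such that the matrices $bb^*$, $b\in B_0\cup\dots\cup B_q$, span $\C^{q\times q}$ over $\C$.
\end{lemma}
\begin{proof}
Let $B_0$ be the standard basis, which yields the diagonal matrices. For $1\le\beta\le q$, let the $l$-th vector of $B_\beta$ have coordinates $q^{-1/2}\exp(\ii\beta2^j+2\pi\ii\,lj/q)$, $j=1,\dots,q$. Fix a nonzero residue $d$ modulo $q$. By Fourier inversion in $l$, the span contains the matrix with entries $\exp(\ii\beta(2^j-2^{j'}))$ at the $q$ positions $(j,j')$ with $j-j'\equiv d$, and zeros elsewhere. The $q$ integers $2^j-2^{j'}$ are distinct. Since $\pi$ is irrational, so are the numbers $\exp(\ii(2^j-2^{j'}))$. The values $\beta=1,\dots,q$ therefore give an invertible Vandermonde system, and we obtain the matrix unit at each of these positions.
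\end{proof}

\begin{proof}[Proof (of Th.~\ref{th:many})]
Set $q=\ceil{\sqrt\mu}$, $n=\ceil{N/q}$, and $G=\ceil{K/q}$, and apply Lemmas~\ref{lem:tangent} and~\ref{lem:bases}. We show that ComplEx of size $r=q(q+1)m$ produces every scoring tensor with $N'=nq$ entities and $K'=Gq$ relations.

\emph{A model with zero scores.} Identify $\C^{N'}$ with $\C^n\otimes\C^q$. The model has one column $c_j\otimes b$ for each triple $(j,\beta,b)$ with $1\le j\le m$, $0\le\beta\le q$, and $b\in B_\beta$. Index the relations by pairs $(g,\beta)$ with $1\le g\le G$ and $1\le\beta\le q$. For each $t$, relation $(g,\beta)$ puts weight $\omega_t$ on the columns $c_{g,t}\otimes b$ with $b\in B_\beta$, and weight $-\omega_t$ on those with $b\in B_0$. Its other weights are zero. Since $\sum_bbb^*=I$ for every orthonormal basis, all slices vanish.

\emph{The derivative is surjective.} Consider the derivative at this model of the map from the real parameters to the scoring tensor, and fix a relation $(g,\beta)$. We exhibit variations that affect only its slice. Let $Y$ be any real $q\times q$ matrix. By Lemma~\ref{lem:bases}, varying the weights of the relation yields all of $L(c_1,\dots,c_m)\otimes Y$.

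Next, fix $t$ and write $c=c_{g,t}$. The columns $c\otimes b$ with $b\in B_\beta$ have weight zero in all other relations. Moving each of them in the direction $x\otimes Yb$ and summing over $b$, we obtain the first-order change
\[
  \Real\bigl(\omega_t(xc^*\otimes Y+cx^*\otimes Y^T)\bigr).
\]
For symmetric $Y$, these changes form $E(c,\omega_t)\otimes Y$. For skew-symmetric $Y$, they form $E(c,\ii\omega_t)\otimes Y$, as we see by replacing $x$ with $\ii x$. By Eq.~\eqref{eq:span}, we obtain $\R^{n\times n}\otimes Y$ for every symmetric and every skew-symmetric $Y$. These spaces span $\R^{N'\times N'}$. Since the relation was arbitrary, the derivative is surjective.

By the implicit function theorem, the scoring tensors of models of size $r$ contain a neighborhood of zero. They are closed under scaling, because we can scale the weights. Hence they comprise all tensors.

\emph{The size.} From $h>n(n+1)/(2(n+G))-1$ we get
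\[
  m\le\frac{Gn(n+1)}{2(n+G)}+n\le\frac{Gn^2}{2(n+G)}+\frac{3n}2,
  \qquad\text{so}\qquad
  r\le\Bigl(1+\frac1q\Bigr)\frac{\Phi(N',K')}2+\frac32(q+1)N'.
\]
The function $\Phi$ is increasing in both arguments and homogeneous of degree $2$. Since $N'\le(1+q/\mu)N$ and $K'\le(1+q/\mu)K$, we have $\Phi(N',K')\le(1+q/\mu)^2\Phi$. Moreover, $q\le\mu$ and $\Phi\ge N\mu/2$, so the last summand is at most $6qN\le12(q/\mu)\Phi$. Both $1/q$ and $q/\mu$ are $O(\mu^{-1/2})$, which proves the claim for ComplEx. For HolE, size $2r+1$ suffices, and $1\le\mu^{-1/2}\Phi$.
\end{proof}

This completes the proof of Th.~\ref{th:main}.

\subsection{Subsumption and Consistent Ranking}

One class \emph{subsumes} another if it produces all rankings that the other produces. In~\cite[Tab.~1]{wgl}, the sizes at which ComplEx and HolE subsume RESCAL of a given size were left open.

\begin{corollary}
Let $2\le s\le N$. The smallest sizes at which ComplEx and HolE subsume $M^\RES_s$ are $(1+o(1))\Phi(s,K)/2$ and $(1+o(1))\Phi(s,K)$ as $\min\{s,K\}\to\infty$, uniformly in $N$. For $K=1$, they are exactly $\floor{(3s+2)/4}$ and $\floor{3s/2}$.
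\end{corollary}
\begin{proof}
Given slices $AR_kA^T$, use Th.~\ref{th:main} to produce the $s\times s\times K$ tensor with slices $R_k$ exactly, and multiply the resulting entity matrix by $A$ from the left. Conversely, $M^\RES_s$ produces every ranking on the first $s$ entities. A class that subsumes it is therefore universal for $s$ entities, and the lower bounds of Th.~\ref{th:main} apply.
\end{proof}

A ranking is \emph{consistent} with a Boolean tensor if, in each slice, it places the ones above the zeros. Every Boolean tensor has a consistent tie-free ranking. The term $KN$ in the consistency bound for ComplEx~\cite[Th.~12]{wgl} can thus be replaced by either of our upper bounds on $u^\circ_\CX$. We do not claim that these are optimal for consistency.

\section{Related Work}

The closest work is that of Wang, Gemulla, and Li~\cite{wgl}, whose Ths.~5--7 we sharpen. Their bound for ComplEx rests on a result of Trouillon et al.~\cite{trouillon}: every real $N\times N$ matrix equals $\Real(ADA^*)$ with $A$ unitary and $D$ diagonal. Ths.~\ref{th:ties} and~\ref{th:one} give the optimal number of columns when $A$ is unrestricted. Later work mostly concerns the weaker task of separating true from false triples. For this task, size $KN$ suffices for SimplE~\cite{simple}, and entity size $N$ with relation size $K$ suffices for TuckER~\cite{tucker}. Badreddine, van Krieken, and Serafini~\cite{bks} show that any linear output layer needs dimension at least $N-1$ to represent all rankings of $N$ objects. Their statement does not fix the number of relations, and their bound does not grow with it.

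Counting sign patterns to bound dimensions goes back to Alon, Frankl, and R\"odl~\cite{afr}. Bilu and Linial~\cite{bl} applied it to orderings of pairwise distances, and Th.~\ref{th:count} adapts their argument.

Buczy\'nski and Micha{\l}ek~\cite{bm} proved that the maximal rank of three-way tensors whose dimensions grow in fixed proportions is asymptotically given by the parameter count. The criterion and the product construction behind Th.~\ref{th:many} are theirs. Their theorem does not give our bound directly: simulating each rank-one tensor by two ComplEx columns yields size about $2KN^2/(2N+K)$, which is between two and four times the optimum. Lemma~\ref{lem:tangent} takes the place of the estimate of Lickteig~\cite{lickteig} in their proof. The shift by a shared matrix in Lemma~\ref{lem:extend} is related to arguments of Atkinson and Stephens~\cite{as} and of Blekherman and Teitler~\cite{bt}.

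\section{Conclusion}

We determined the universal size of RESCAL exactly. For ComplEx and HolE, we determined it exactly for one relation and asymptotically for a growing number of relations. For tie-free rankings, the asymptotics hold for every number of relations: one real parameter per triple is necessary and sufficient.

The main remaining question concerns fixed $K\ge2$ and rankings with ties. Our bounds for ComplEx then differ by $N/4+o(N)$, and we do not know how much of this term, which is needed for $K=1$, persists. It would also be of interest to find the exact tie-free size of RESCAL and to reduce the relative error $2/\ln N$ in the counting bound.

\end{document}
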